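# A contraction proof of a verification theorem for second-order sufficient optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a twice differentiable function over a closed convex subset of a Hilbert space. A theorem of Rösch and Wachsmuth concerns an admissible point at which the Hessian is coercive on the whole space and satisfies a local Lipschitz estimate. If the first-order residual is small enough, a nearby local solution exists and fulfills the second-order sufficient condition. We obtain both versions of this theorem and the sharp error bound from a single Lipschitz estimate for the projected gradient map. We also prove a corrected form of their application to optimal control problems with a monotone state equation.

**Mathematics Subject Classification.** Primary 49K27; Secondary 49K20, 47H10.

**Keywords.** sufficient optimality conditions, numerical verification, projected gradient map, optimal control.

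## 1. Introduction

Let $U\neq\{0\}$ be a real Hilbert space, let $U_{ad}\subset U$ be non-empty, closed and convex, and let $f:U\to\mathbb R$ be twice Fréchet differentiable. We identify $f'(u)$ with an element of $U$ and $f''(u)$ with a self-adjoint operator. We study the problem

$$\min_{u\in U_{ad}} f(u). \tag{1.1}$$

A point $\bar u\in U_{ad}$ fulfills the strong second-order sufficient condition if, for some $\sigma>0$,

$$(f'(\bar u),u-\bar u)\ge 0\quad\forall u\in U_{ad}, \tag{1.2}$$

$$f''(\bar u)[v,v]\ge\sigma\|v\|^2\quad\forall v\in U. \tag{1.3}$$

In computations, only an approximation $u_h$ of $\bar u$ is available. Following their earlier work [8], Rösch and Wachsmuth [9] showed that bounds at $u_h$ can guarantee a nearby point with the properties (1.2) and (1.3). Their main result comes in two versions, Theorems 2.3 and 2.5 of [9], and Corollary 2.6 there adds an error bound. For finite-dimensional control spaces, the verification problem was studied further by Akindeinde and Wachsmuth [1].

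The proof in [9] adds a ball around $u_h$ as a constraint, establishes convexity on it, and solves the auxiliary problem by the direct method. The minimizer must then be kept away from the sphere, which takes a different Taylor estimate in each version. The second version also needs an intermediate radius, and the error bound follows by shrinking the radius.

We show instead that the projected gradient map is a contraction of the admissible part of a ball, whose radius is exactly the desired error bound. The projection is onto $U_{ad}$ itself, so the fixed point satisfies (1.2) even when it lies on the sphere. The auxiliary problem, weak compactness, the exclusion of the sphere and the change of radius all become unnecessary, and one argument gives the three statements.

The ingredients are classical. The projected gradient map goes back to Goldstein [4] and to Levitin and Polyak [6]. Lions and Stampacchia [7] solved coercive variational inequalities by showing that such a map contracts. Finding an invariant ball from a scalar equation is Kantorovich's majorant idea [5, Chapter XVIII]. For equations without constraints, Dubin [3] applies it to fixed slope iterations and arrives at a scalar equation of the same form as ours. For monotone inclusions, Silva [10] obtains existence from a longer analysis of Newton's method, under a two-point Lipschitz-type condition on the derivative. Our contribution is to combine the projection and the majorant into a short proof of the theorem of [9], with no loss in the constants.

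Section 2 contains this proof, and Section 3 shows that the bounds are attained. In Section 4 we turn to optimal control and prove a corrected form of [9, Theorem 4.10].

## 2. Verification of optimality in nonlinear programming

Let $u_h\in U_{ad}$ be arbitrary.

**Assumption 2.1.** There are constants $\epsilon,M\ge0$ and $\alpha,L,R>0$ such that

$$(f'(u_h),u-u_h)\ge-\epsilon\|u-u_h\|\quad\forall u\in U_{ad}, \tag{2.1}$$

and, for all $v\in U$ and all $u\in U_{ad}$ with $\|u-u_h\|<R$,

$$(\alpha-M\|u-u_h\|)\|v\|^2\le f''(u)[v,v]\le L\|v\|^2. \tag{2.2}$$

In place of (2.2), it is assumed in [9] that $f''(u_h)[v,v]\ge\alpha\|v\|^2$ for all $v\in U$, and that $\|f''(u)-f''(u_h)\|\le M\|u-u_h\|$ for admissible $u$ with $\|u-u_h\|\le R$. These conditions imply (2.2) with $L=\|f''(u_h)\|+MR$. The value of $L$ will not enter the theorem.

**Assumption 2.2.** The polynomial $q(t):=-\epsilon+\alpha t-\frac M2t^2$ is positive at some $r_+\in(0,R)$.

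This is the hypothesis of [9, Theorem 2.5]. In [9, Theorem 2.3] one requires instead that $-\epsilon r_++\frac\alpha2r_+^2-\frac M6r_+^3>0$ and $\alpha>Mr_+$. That case is included, since

$$q(r_+)=\Big(-\epsilon+\frac\alpha2r_+-\frac M6r_+^2\Big)+r_+\Big(\frac\alpha2-\frac M3r_+\Big).$$

Because $q(0)\le0<q(r_+)$, the polynomial has a zero $r\in[0,r_+)$. By concavity, its slope there is positive:

$$q(r)=0,\qquad \sigma:=\alpha-Mr>0. \tag{2.3}$$

Explicitly, $\sigma=\sqrt{\alpha^2-2M\epsilon}$ and $r=2\epsilon/(\alpha+\sigma)$. For $M>0$ this reads $r=\frac\alpha M\big(1-\sqrt{1-2M\epsilon/\alpha^2}\big)$, which is the bound of [9, Corollary 2.6].

Let $P$ denote the projection onto $U_{ad}$. It is non-expansive, and $Px$ is characterized in $U_{ad}$ by

$$(x-Px,u-Px)\le0\quad\forall u\in U_{ad}. \tag{2.4}$$

We also recall that a self-adjoint operator $G$ has norm $\sup_{\|v\|=1}|(Gv,v)|$. For these facts see [2, Chapters 5 and 6].

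**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, problem (1.1) has a local solution $\bar u$ with*

$$\|\bar u-u_h\|\le r<r_+,$$

*which satisfies (1.2) and (1.3) with $\sigma=\sqrt{\alpha^2-2M\epsilon}$.*

*Proof.* After translating, and dividing $f,\epsilon,\alpha,M$ by $L$, we may assume $u_h=0$ and $L=1$. This leaves $r$ unchanged, and (2.2) gives $\alpha\le1$. Set

$$K:=\{u\in U_{ad}:\|u\|\le r\},\qquad Tu:=P(u-f'(u)).$$

By (2.2), we have $\|I-f''(u)\|\le1-\alpha+M\|u\|$ on $K$. Since $P$ is non-expansive, the mean value inequality along the segment from $w$ to $u$ yields

$$\|Tu-Tw\|\le\Big(1-\alpha+M\,\frac{\|u\|+\|w\|}2\Big)\|u-w\|\quad\forall u,w\in K. \tag{2.5}$$

The factor is at most $1-\sigma<1$. Next, (2.4) and (2.1) give $\|T0\|^2\le-(f'(0),T0)\le\epsilon\|T0\|$, so $\|T0\|\le\epsilon$. Taking $w=0$ in (2.5), we find

$$\|Tu\|\le\epsilon+\Big(1-\alpha+\frac M2r\Big)r=r-q(r)=r\quad\forall u\in K.$$

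Thus $T$ is a contraction of the non-empty closed set $K$ into itself, and it has a fixed point $\bar u\in K$ by Banach's theorem.

By (2.4), the equation $\bar u=T\bar u$ is (1.2). Inequality (2.2) at $\bar u$ gives (1.3). Taylor's formula then shows $f(u)\ge f(\bar u)+\frac\sigma2\|u-\bar u\|^2+o(\|u-\bar u\|^2)$ for $u\in U_{ad}$, so $\bar u$ is a local solution. □

This proves Theorems 2.3 and 2.5 and Corollary 2.6 of [9]. The two relations in (2.3) correspond to the two hypotheses of Banach's theorem: $q(r)=0$ makes $K$ invariant, and $\sigma>0$ makes $T$ contract.

The proof also provides an approximation scheme. In the original scaling, the iterates $u_0=u_h$, $u_{k+1}=P(u_k-f'(u_k)/L)$ satisfy $\|u_k-\bar u\|\le(1-\sigma/L)^kr$.

In the proof of [9, Theorem 2.3], the solution is a minimizer on the whole ball of radius $r_+$. This remains true under Assumption 2.2, although $f$ need not be convex there.

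**Corollary 2.4.** *Under Assumptions 2.1 and 2.2, the solution $\bar u$ of Theorem 2.3 satisfies*

$$f(u)\ge f(\bar u)+\frac\sigma6\|u-\bar u\|^2\quad\forall u\in U_{ad}:\ \|u-u_h\|\le r_+.$$

*Proof.* The point $\bar u+t(u-\bar u)$, $t\in[0,1]$, has distance at most $r+t(r_+-r)$ from $u_h$. By (2.2), the Hessian there is bounded below by $\sigma-tM(r_+-r)$. Integrating twice and using (1.2), we obtain

$$f(u)-f(\bar u)\ge\Big(\frac\sigma2-\frac M6(r_+-r)\Big)\|u-\bar u\|^2.$$

Finally, $0<q(r_+)=(r_+-r)\big(\sigma-\frac M2(r_+-r)\big)$ shows that $M(r_+-r)<2\sigma$. □

## 3. On the sharpness of the estimates

Let $\epsilon,\alpha,M,R$ satisfy Assumption 2.2. Take $U=U_{ad}=\mathbb R$, $u_h=0$ and

$$f(u)=-\epsilon u+\frac\alpha2u^2-\frac M6u^3. \tag{3.1}$$

Then Assumption 2.1 holds with $L=\alpha+MR$, and $f'=q$. The only local minimum is $\bar u=r$, where $f''(\bar u)=\sigma$. Hence neither $r$ nor $\sigma$ can be improved in Theorem 2.3. Note that $\bar u$ lies on the sphere of radius $r$ in this example.

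## 4. Application to optimal control with a monotone state equation

We now consider the problem

$$\min\ g(y)+j(u)\quad\text{subject to}\quad Ay+d(y)=Bu,\quad u\in U_{ad}. \tag{4.1}$$

**Assumption 4.1.** The space $Y$ is a real Banach space. The operators $A:Y\to Y'$ and $B:U\to Y'$ are linear and bounded, and $\langle Ay,y\rangle\ge a\|y\|^2$ for all $y\in Y$, with some $a>0$. The maps $d:Y\to Y'$, $g:Y\to\mathbb R$ and $j:U\to\mathbb R$ are twice Fréchet differentiable, and $d$ is monotone.

The symmetric part of $A$ defines an equivalent Hilbert norm on $Y$. The map $F:=A+d$ is continuous and strongly monotone, hence bijective by the Minty–Browder theorem. Each $F'(y)$ is coercive, hence invertible by the Lax–Milgram lemma; see [2, Chapter 5]. Fix $c_A$ with $\|F'(y)^{-1}\|\le c_A$ for all $y\in Y$, for instance $c_A=1/a$. By the inverse function theorem and the mean value inequality, $F^{-1}$ is twice differentiable and has Lipschitz constant $c_A$.

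Put $S(u):=F^{-1}(Bu)$ and $\phi(u):=g(S(u))+j(u)$. Problem (4.1) amounts to minimizing $\phi$ over $U_{ad}$. To a control $u$ we associate

$$y=S(u),\quad p=(F'(y)^*)^{-1}g'(y),\quad Z=F'(y)^{-1}B,\quad H=g''(y)-\langle d''(y)[\cdot,\cdot],p\rangle.$$

Differentiation of $F(S(u))=Bu$ gives $S'(u)=Z$ and $F'(y)S''(u)[v,v]=-d''(y)[Zv,Zv]$. Therefore

$$\phi'(u)=j'(u)+B^*p,\qquad \phi''(u)[v,v]=j''(u)[v,v]+H[Zv,Zv]. \tag{4.2}$$

Let $(u_h,y_h,p_h)\in U_{ad}\times Y\times Y$ be given, and define

$$Z_h=F'(y_h)^{-1}B,\qquad H_h=g''(y_h)-\langle d''(y_h)[\cdot,\cdot],p_h\rangle,$$

$$\Phi_h[v,v]=j''(u_h)[v,v]+H_h[Z_hv,Z_hv].$$

**Assumption 4.2.** There are $R,\delta>0$ and non-negative constants $\epsilon_u,\epsilon_y,\epsilon_p,c_{d'},c_{d''},c_{g'},c_{g''},c_{j''}$ with the following properties.

(a) The residuals satisfy $\|F(y_h)-Bu_h\|\le\epsilon_y$, $\|F'(y_h)^*p_h-g'(y_h)\|\le\epsilon_p$, and

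$$(j'(u_h)+B^*p_h,u-u_h)\ge-\epsilon_u\|u-u_h\|\quad\forall u\in U_{ad}.$$

(b) For $u\in U_{ad}$ with $\|u-u_h\|<R$ and $y=S(u)$, we have $\|j''(u)-j''(u_h)\|\le c_{j''}\|u-u_h\|$ and

$$\|\psi(y)-\psi(y_h)\|\le c_\psi\|y-y_h\|\quad\text{for }\psi\in\{d',d'',g',g''\}.$$

(c) We have $\Phi_h[v,v]\ge\delta\|v\|^2$ for all $v\in U$.

In [9], the coercivity of $\phi''(u_h)$ and the Lipschitz constant of $\phi''$ are estimated separately, by way of the exact state and adjoint belonging to $u_h$. Since (2.2) does not single out $\phi''(u_h)$, one comparison of $\phi''(u)$ with $\Phi_h$ is enough. To state it, set

$$\begin{aligned}
\eta(s)&=c_A(\epsilon_y+\|B\|s),\\
\pi(s)&=c_A\big(\epsilon_p+(c_{g'}+c_{d'}\|p_h\|)\eta(s)\big),\\
\kappa(s)&=\big(c_{g''}+c_{d''}(\|p_h\|+\pi(s))\big)\eta(s)+\|d''(y_h)\|\pi(s),\\
\omega(s)&=c_{j''}s+c_A^2\|B\|^2\big(\kappa(s)+2c_Ac_{d'}\|H_h\|\eta(s)\big).
\end{aligned}$$

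**Lemma 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $u\in U_{ad}$ with $s:=\|u-u_h\|<R$. Then $\|p-p_h\|\le\pi(s)$ and*

$$|\phi''(u)[v,v]-\Phi_h[v,v]|\le\omega(s)\|v\|^2\quad\forall v\in U.$$

*Proof.* From $\|F(y)-F(y_h)\|\le\epsilon_y+\|B\|s$ we get $\|y-y_h\|\le\eta(s)$. The identities

$$\begin{aligned}
F'(y)^*(p-p_h)&=g'(y)-g'(y_h)-(d'(y)-d'(y_h))^*p_h-\big(F'(y_h)^*p_h-g'(y_h)\big),\\
H-H_h&=g''(y)-g''(y_h)-\langle d''(y)-d''(y_h),p\rangle-\langle d''(y_h),p-p_h\rangle,\\
F'(y)(Z-Z_h)&=(d'(y_h)-d'(y))Z_h
\end{aligned}$$

give, in this order,

$$\|p-p_h\|\le\pi(s),\qquad\|H-H_h\|\le\kappa(s),\qquad\|Z-Z_h\|\le c_A^2\|B\|c_{d'}\eta(s).$$

Here we used $\|Z_h\|\le c_A\|B\|$, and the same bound holds for $Z$. By (4.2) and the symmetry of $H_h$,

$$\phi''(u)[v,v]-\Phi_h[v,v]=(j''(u)-j''(u_h))[v,v]+(H-H_h)[Zv,Zv]+H_h[(Z-Z_h)v,(Z+Z_h)v].$$

Inserting the bounds above gives $\omega(s)\|v\|^2$. □

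**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and suppose that*

$$\epsilon:=\epsilon_u+\|B\|\pi(0),\qquad\alpha:=\delta-\omega(0),\qquad M:=\frac{\omega(R)-\omega(0)}R$$

*fulfill Assumption 2.2. Then (4.1) has a locally optimal control $\bar u$ that satisfies (1.2) and (1.3) for $f=\phi$ and $\sigma=\sqrt{\alpha^2-2M\epsilon}$, and*

$$\|\bar u-u_h\|\le\frac{2\epsilon}{\alpha+\sigma}.$$

*Proof.* Formula (4.2), Assumption 4.2(a) and Lemma 4.3 with $s=0$ give (2.1). The polynomial $\omega$ has non-negative coefficients, so $M\ge0$, and by convexity $\omega(s)\le\omega(0)+Ms$ on $[0,R]$. Assumption 2.2 forces $\alpha>0$. Lemma 4.3 and Assumption 4.2(c) now give (2.2) with $L=\|\Phi_h\|+\omega(R)$. The claim follows from Theorem 2.3. □

Any other constants for which $\phi$ fulfills Assumptions 2.1 and 2.2 can be used in the same way.

**Remark 4.5.** Theorem 4.4 differs from Theorem 4.10 of the report [9], which does not hold as printed. In the first two examples below, take $Y=\mathbb R$, $A=1$, $B=0$, $d=0$, $g=0$ and $y_h=p_h=0$, so that $\phi=j$.

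1. The error bound printed there is $\sigma$ instead of $r$, apparently a misprint. Let $j$ be given by (3.1) with $\alpha=M=1$ and $\epsilon=0.48$, and take $r_+=1$, $R=2$. Then $\sigma=0.2$, while the only local solution has distance $0.8$ from $u_h=0$.

2. In [9, Assumption 4.6], coercivity is required only for $v\in U_{ad}-u_h$, which does not suffice for (1.3). On $U_{ad}=[0,\infty)^2\subset\mathbb R^2$, the function $j(u)=\frac12\|u\|^2+2u_1u_2$ has this property at $u_h=0$, but its Hessian is constant and indefinite. We therefore ask for coercivity on all of $U$, as in Section 2 of [9].

3. The formulas for $\alpha$ and $M$ have been derived afresh. With the adjoint equation of [9], the term containing $d''$ has the negative sign shown in $H$, and we take $c_A$ uniform over $Y$. Moreover, for $U=Y=\mathbb R$, $A=B=1$, $d=0$, $j=0$ and $g(y)=y^3$, the bound in [9, Lemma 4.9] gives $M=6R$. The Lipschitz constant of $\phi''$ equals $6$ on every interval, so that bound fails for $R<1$.
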